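\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_2}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Sharp Approximation Ratios for Greedy Multi-Marginal Optimal Transport and Pairwise Merging of Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-marginal optimal transport (MOT) with squared Euclidean cost, and with it the Wasserstein barycenter of $N$ discrete measures, can be approximated by merging the measures two at a time. Von Lindheim's greedy algorithm does this by adding one measure after another. It is very accurate in experiments, but its approximation ratio was only known to be $O(N^2)$, and $O(N)$ in random order.

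We prove that, for equal weights and a uniformly random order, its worst-case expected ratio over all dimensions tends to $\sinh(\pi)/\pi=3.676\ldots$ as $N\to\infty$. No other merge order improves this constant: we construct one high-dimensional instance on which every binary merge tree loses the factor $\sinh(\pi)/\pi-o(1)$. For equal weights and $N$ a power of two, merging along a random balanced tree has worst-case ratio $\Theta(N^{\log_2 3-1})$. For arbitrary weights, the greedy algorithm has worst-case ratio $\Theta(N)$ if it starts with a heaviest measure, and bounded expected ratio for a suitable random order.
\end{abstract}

\section{Introduction}

The multi-marginal optimal transport problem with squared Euclidean cost \cite{GS} asks for a coupling of $N$ probability measures whose coordinates have the smallest possible variance. The mean of the coordinates of an optimal coupling is distributed as a Wasserstein barycenter \cite{AC,ABM}. Both problems are NP-hard \cite{AB}. A factor $2$ can be guaranteed by linear programming \cite{Bor} or by coupling all measures to a random reference measure \cite{vL22,vL23}. Wang and Xie \cite{WX} obtain a factor $1+\varepsilon$ from linear programs whose size is exponential in $1/\varepsilon$.

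For two measures the problem is easy, and the barycenter lies on a Wasserstein geodesic. This suggests replacing two measures by their barycenter, adding their weights, and repeating until one measure is left. Only $N-1$ two-marginal problems have to be solved, and sparse solvers give a sparse result. The \emph{greedy algorithm} of von Lindheim \cite{vL22} is the version that adds one input measure at a time. Recursive heuristics of the same kind have long been used for multi-dimensional assignment \cite{BCS}.

In the benchmark of \cite{vL22}, the greedy algorithm had the smallest error of all approximate methods. Its approximation ratio is shown there to lie between $N/4-1/3$ and $(2N^2-5)/3$ for decreasing weights, and to be less than $N$ in expectation for equal weights and a random order. That paper conjectures that both upper bounds can be improved and poses the problem of closing the gap. It also proposes to improve the output by repeatedly removing and reinserting single measures.

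With independent samples in place of a permutation, the same recursion is Sturm's inductive mean. It converges to the barycenter in nonpositive curvature \cite{Sturm}; see \cite{BBS} for suitable domains with curvature bounded above. In Wasserstein space it is a stochastic gradient method. Convergence is known for families of Gaussians \cite{CMRS}, and for absolutely continuous measures under compactness and uniqueness of the Karcher mean \cite{BFRT}. These results do not determine what pairwise merging loses on general inputs.

We answer this question. For equal weights, large $N$ and unrestricted dimension, the worst-case loss is
\[
\kappa:=\prod_{s=1}^\infty\Big(1+\frac1{s^2}\Big)=\frac{\sinh\pi}{\pi}=3.676\ldots
\]
The greedy algorithm in random order achieves $\kappa+O(\log N/N)$, and less than $5$ for every $N$ (Theorem~\ref{thm:random}). Conversely, there is an instance on which \emph{every} merge tree loses $\kappa-O(\log N/N)$, even in the barycenter objective (Theorem~\ref{thm:lower}). Hence a random order, chosen without looking at the data, is asymptotically as good in the worst case as exhaustive search over all trees. On this instance, reinsertion does not change the greedy output (Proposition~\ref{prop:reinsert}). Since $\kappa>2$, every rule for pairwise merging has a worse guarantee for large $N$ than the randomized reference algorithm.

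The shape of the tree matters: balanced merging, the natural parallel version, loses a factor of order $N^{0.584\ldots}$ (Theorem~\ref{thm:balanced}). We also close the deterministic gap at $\Theta(N)$ (Theorem~\ref{thm:worst}) and give a random order with bounded ratio for arbitrary weights (Theorem~\ref{thm:weights}).

Our bounds for the greedy algorithm in random order adapt the one-step estimate of \cite[Prop.~3.2]{BFRT} to sampling without replacement. The main new tool is Theorem~\ref{thm:realize}, which produces measures for which a whole family of iterated interpolations is controlled at once. Its proof passes to an abelian cover of a graph of large girth, an idea from metric embeddings \cite{AGS,Ost}. It then wraps a periodic configuration around large circles, as is done with one circle in \cite[Appendix~A]{vL22}.

Section~\ref{sec:setting} defines pairwise merging. Section~\ref{sec:ratios} contains the results, and Section~\ref{sec:discussion} lists open questions. The longer proofs are in the appendix.

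\section{MOT Problem and Pairwise Merging}\label{sec:setting}

Let $N\ge2$, let $\mu^1,\dots,\mu^N$ be finitely supported probability measures on $\R^d$, and let $\lambda_i>0$ be weights with sum $1$. For a coupling $\pi$ of the $\mu^i$ and a probability measure $\nu$, put
\[
\Phi(\pi)=\int\sum_{s<t}\lambda_s\lambda_t|x_s-x_t|^2\,d\pi=\int\sum_i\lambda_i|x_i-m|^2\,d\pi,
\qquad
\Psi(\nu)=\sum_i\lambda_i\W^2(\nu,\mu^i),
\]
where $m=\sum_i\lambda_ix_i$. We use the following facts, see \cite[Sec.~2]{vL22}. If $\nu$ is the law of $m$ under $\pi$, then
\begin{equation}\label{eq:facts}
\Psi(\nu)\le\Phi(\pi),\qquad
\OPT:=\min\Phi=\min\Psi\ge\sum_{s<t}\lambda_s\lambda_t\W^2(\mu^s,\mu^t).
\end{equation}
Approximation ratios refer to instances with $\OPT>0$.

A \emph{cluster} is either an index $i\in\{1,\dots,N\}$, called a \emph{leaf}, or an unordered pair $C=\{A,B\}$ of clusters with disjoint sets of leaves. In the second case $A$ and $B$ are the \emph{children} of $C$. We write $|C|$ for the number of leaves of $C$, $\lambda_C$ for their total weight, and $m_C$ for the weighted mean of the corresponding coordinates $x_i$. A \emph{merge tree} is a cluster with $N$ leaves.

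Each cluster $C$ is assigned a coupling $\pi_C$ of its measures, and $\nu_C$ denotes the law of $m_C$ under $\pi_C$. We start with $\pi_i=\mu^i$. For $C=\{A,B\}$ we take
\begin{equation}\label{eq:merge}
\pi_C\in\operatorname*{argmin}_{\pi\in\Pi(\pi_A,\pi_B)}\int|m_A-m_B|^2\,d\pi,
\end{equation}
where $\Pi$ denotes the set of couplings. Ties are broken by an arbitrary fixed choice for each cluster. By gluing, the minimum equals $\W^2(\nu_A,\nu_B)$. Thus $\nu_C$ is the point with parameter $\lambda_B/\lambda_C$ on a geodesic from $\nu_A$ to $\nu_B$.

Let $V_C=\int\sum_i\lambda_i|x_i-m_C|^2\,d\pi_C$, with the sum over the leaves of $C$. The variance decomposition gives
\begin{equation}\label{eq:variance}
V_C=V_A+V_B+\frac{\lambda_A\lambda_B}{\lambda_C}\W^2(\nu_A,\nu_B),
\end{equation}
and $\Phi(\pi_T)=V_T$ for a merge tree $T$. The greedy algorithm with order $\sigma$ computes $\pi_T$ for the \emph{comb}
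\[
T=\{\cdots\{\{\sigma(1),\sigma(2)\},\sigma(3)\},\dots,\sigma(N)\}.
\]

The next lemma describes how one greedy step changes the distances to the measures not yet used.

\begin{lemma}\label{lem:step}
Let $A$ be a cluster and $J$ a set of indices that are not leaves of $A$. Put $R=\sum_{j\in J}\lambda_j$, $\eta_j=\lambda_j/(\lambda_A+\lambda_j)$ and
\[
G=\sum_{i\in J}\lambda_i\W^2(\nu_A,\mu^i),\qquad
G_j=\sum_{i\in J\setminus\{j\}}\lambda_i\W^2(\nu_{\{A,j\}},\mu^i).
\]
There are vectors $v_j$ in a Hilbert space with $\|v_j\|=\W(\nu_A,\mu^j)$ such that, with $g=\sum_{j\in J}\lambda_jv_j$,
\begin{equation}\label{eq:step}
G_j+\lambda_j(1-\eta_j)^2\|v_j\|^2\le G-2\eta_j\langle v_j,g\rangle+R\eta_j^2\|v_j\|^2\qquad(j\in J).
\end{equation}
\end{lemma}

\begin{proof}
Glue the plans $\pi_{\{A,j\}}$, $j\in J$, along their common marginal $\pi_A$, and let $v_j=x_j-m_A$ in the resulting $L^2$ space. Then $m_A+\eta_jv_j$ has law $\nu_{\{A,j\}}$ and $m_A+v_i$ has law $\mu^i$. So the left side of \eqref{eq:step} is at most $\sum_{i\in J}\lambda_i\|v_i-\eta_jv_j\|^2$, which equals the right side.
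\end{proof}

We write $\kappa_r=\prod_{s=1}^r(1+s^{-2})$, so that $\kappa_0=1$, $\kappa_1=2$ and $\kappa_2=5/2$. From $1+s^{-2}\le s^2/(s^2-1)$ for $s\ge2$ we get, for $1\le a\le n$,
\begin{equation}\label{eq:kappa}
\frac{\kappa_n}{\kappa_a}\le\frac{(a+1)n}{a(n+1)},\qquad \kappa-\kappa_a\le\frac{\kappa}{a+1}.
\end{equation}

\section{Approximation Ratios of Merging Algorithms}\label{sec:ratios}

\subsection{Greedy Algorithm -- Upper Bounds}

\begin{theorem}\label{thm:random}
Let $\lambda\equiv1/N$ and let $T$ be the comb of a uniformly random order. Then
\[
\E\,\Phi(\pi_T)\le\kappa\Big(1+\min\Big\{\frac13,\frac{2\ln N}{N}\Big\}\Big)\OPT .
\]
In particular, the expected ratio is less than $5$.
\end{theorem}

\begin{proof}
Let $\bar G_r$ be the expectation of $G$ in Lemma~\ref{lem:step} when $A$ is the comb of the first $r$ indices and $J$ contains all others. Let $\Delta_r$ be the expected increase of $V$ in step $r$. By \eqref{eq:facts} and \eqref{eq:variance},
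\[
\bar G_1\le2\,\OPT,\qquad \Delta_r=\Big(1-\frac1r\Big)\frac{\bar G_{r-1}}{N-r+1}.
\]
In step $r$ we have $\eta_j=1/r$, and $j$ is uniform on $J$. The average of $\langle v_j,g\rangle$ is a positive multiple of $\|g\|^2$, so \eqref{eq:step} yields
\[
\bar G_r+\Big(1-\frac1r\Big)\Delta_r\le\Big(1+\frac1{r^2}\Big)\bar G_{r-1}.
\]
Hence $\bar G_r\le\kappa_r\OPT$. Using $(r-1)/r^2\le1/(r+1)$, we also obtain
\[
\Delta_r\le\bar G_{r-1}-\bar G_r+\Big(\kappa_r-\kappa_{r-1}+\frac{\kappa}{(r+1)(N-r+1)}\Big)\OPT .
\]
Summing over $2\le r\le N-1$ and adding $\Delta_N\le\bar G_{N-1}$ gives
\[
\E\,\Phi(\pi_T)\le\Big(\kappa_{N-1}+\kappa\sum_{r=2}^{N-1}\frac1{(r+1)(N-r+1)}\Big)\OPT .
\]
By partial fractions, the sum is at most $2\ln N/N$. It is empty for $N=2$, and for $N\ge3$ it is at most $\frac{N-3}{3(N-1)}+\frac1{2N}<\frac13$.
\end{proof}

For a fixed order, the loss is controlled by the weight of the first measure.

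\begin{theorem}\label{thm:worst}
For arbitrary weights, the comb $T$ of any order $\sigma$ satisfies
\[
\Phi(\pi_T)\le\frac{28}{\lambda_{\sigma(1)}}\,\OPT .
\]
\end{theorem}

If a heaviest measure comes first, the ratio is at most $28N$. By \cite[Thm.~3.8]{vL22}, there are planar instances with equal weights and ratio at least $N/4-1/3$. The worst-case ratio is therefore $\Theta(N)$.

For unequal weights we randomize as follows. Sort $\lambda_1\ge\dots\ge\lambda_N$ and let $k$ be minimal with $\lambda_1+\dots+\lambda_k\ge1/2$. Draw the first index from $\{1,\dots,k\}$ with probability proportional to its weight. Continue with $k+1,\dots,N$ in uniformly random order, and finish with the remaining indices in any order.

\begin{theorem}\label{thm:weights}
There is an absolute constant $c$ such that, for arbitrary weights, the comb $T$ of this random order satisfies $\E\,\Phi(\pi_T)\le c\,\OPT$.
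\end{theorem}

Theorems~\ref{thm:worst} and~\ref{thm:weights} are proved in the appendix.

\subsection{Arbitrary Merge Trees -- Lower Bound}

Let $\lambda\equiv1/N$. Let $\mathcal C$ be a set of clusters that contains all leaves and the children of each of its members. Given $\psi\colon\mathcal C\to[1,\infty)$ and $C=\{A,B\}\in\mathcal C$, put
\[
\ell(A,C)=\Big(\frac{|B|}{|C|}\Big)^2\big(\psi(A)+\psi(B)\big).
\]
We call $\psi$ \emph{admissible} if it equals $1$ on the leaves and
\begin{equation}\label{eq:admissible}
|\psi(C)-\psi(A)|\le\ell(A,C)\quad\text{whenever $A$ is a child of $C\in\mathcal C$.}
\end{equation}
Let $D(i,C)$ be the sum of $\ell$ along the path from the leaf $i$ up to $C$, and put $D(i,C)=\infty$ if $i$ is not a leaf of $C$.

The next theorem turns every admissible function into an instance. In that instance, merging $A$ and $B$ has transport cost close to $\psi(A)+\psi(B)$.

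\begin{theorem}\label{thm:realize}
Let $\psi$ be admissible and $\varepsilon>0$. There are a dimension $d$ and finitely supported probability measures $\mu^1,\dots,\mu^N$ on $\R^d$ with $0<\OPT\le1-1/N+\varepsilon$ such that, for all $C\in\mathcal C$, the plan $\pi_C$ is uniquely determined and
\begin{equation}\label{eq:realize}
\W^2(\nu_C,\mu^i)\ge\min\{D(i,C),\ \psi(C)+1\}-\varepsilon\qquad(i=1,\dots,N).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:realize}. We first apply the theorem to the set of all clusters.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ such that, for every $N$, there is an instance with equal weights, in a dimension depending on $N$, on which every merge tree $T$ satisfies
\[
\Phi(\pi_T)\ge\Psi(\nu_T)\ge\Big(\kappa-\frac{c\ln N}{N}\Big)\OPT .
\]
Consequently, for equal weights and unrestricted dimension, the worst-case expected ratio of the random comb and the worst-case ratio of the best merge tree both differ from $\kappa$ by $O(\log N/N)$. This holds for $\Phi$ and for $\Psi$.
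\end{theorem}

\begin{proof}
Put $\psi(C)=\kappa_{|C|}-1$ for all clusters. With $a=|A|$, $b=|B|$ and $n=a+b$, condition \eqref{eq:admissible} reads
\[
\kappa_n-\kappa_a\le\frac{b^2}{n^2}(\kappa_a+\kappa_b-2).
\]
For $b=1$ this is an equality. For $a=1$ it reduces to $\kappa_b\le b+1$, which follows from $1+s^{-2}\le1+s^{-1}$. For $a,b\ge2$ we have $ab\ge n$, and \eqref{eq:kappa} gives
\[
\kappa_n-\kappa_a\le\frac{b\,\kappa_a}{a(n+1)}\le\frac{b^2}{n^2}\kappa_a .
\]
So $\psi$ is admissible. Apply Theorem~\ref{thm:realize} with $\varepsilon=1/N$, so that $\OPT\le1$. Define the \emph{deficit} of a leaf $i$ of $C$ by $\delta(i,C)=\psi(C)+1-D(i,C)$. Then
\[
\Psi(\nu_T)\ge\kappa_N-\frac1N-\frac1N\sum_i\delta(i,T)_+ .
\]
By \eqref{eq:kappa}, it remains to show that $\sum_i\delta(i,T)_+=O(\log N)$, uniformly in $T$.

The deficit starts at $\delta(i,i)=2$. In a step from a child $B$ to $C$ it decreases by
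\[
s(B,C)=\ell(B,C)-\psi(C)+\psi(B)\ge0 .
\]
In each $C=\{A,B\}$, designate a child $A$ with $a\ge b$ as \emph{heavy} and the other as \emph{light}. Since $\psi<2.7$, the light child satisfies
\begin{equation}\label{eq:slack}
s(B,C)\ge s(B,C)-s(A,C)=2\psi(B)-\frac{2b}{n}\big(\psi(A)+\psi(B)\big)\ge2\psi(B)-\frac{11b}{n}.
\end{equation}
Moreover, $\ell(B,C)\ge\psi(B)/2$ and \eqref{eq:kappa} give
\[
s(B,C)\ge\frac{\kappa-1}2-\frac{3\kappa}{2(b+1)},
\]
which exceeds $1$ for $b\ge16$. Using \eqref{eq:slack} for $b\le15$, we see that every light step into a cluster with at least $165$ leaves lowers the deficit by at least $1$.

The \emph{heavy path} of a cluster descends from it through heavy children to a leaf. Each of its other leaves enters this path at exactly one cluster $C$, through the light child $B$. Consider the heavy path of $T$. Its end leaf contributes at most $2$. For the other leaves there are three cases.
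\begin{itemize}
\item If $b=1$, the deficit is at most $11/n$ by \eqref{eq:slack}. The sizes $n$ along the path are distinct, so these leaves contribute at most $11\ln N$.
\item If $2\le b\le n/11$, then $\psi(B)\ge3/2$ and \eqref{eq:slack} give $s(B,C)\ge2$. These leaves contribute nothing.
\item If $b>n/11$, then $a<10n/11$, so there are only $O(\log N)$ such clusters on the path. All but at most $165$ leaves of $B$ enter the heavy path of $B$ at a cluster with at least $165$ leaves. They make two light steps that each lower the deficit by at least $1$. So $B$ contributes at most $330$.
\end{itemize}
This proves the lower bound. The last assertion follows from Theorem~\ref{thm:random} and \eqref{eq:facts}.
\end{proof}

The local search proposed in \cite[Sec.~5]{vL22} removes one coordinate from a plan and reinserts it optimally. It does not improve the worst-case ratio $\kappa$.

\begin{proposition}\label{prop:reinsert}
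The instance in Theorem~\ref{thm:lower} can be chosen such that, for every comb $T$ with $N$ leaves and every index $l$, the plan $\pi_T$ is the unique minimizer of $\Phi$ among the couplings with the same joint law of $(x_i)_{i\ne l}$.
\end{proposition}

The proof is in Appendix~\ref{app:reinsert}. The same instances also give the exact worst case of the inductive mean after any number of steps. Draw $j_1,j_2,\dots$ independently with law $\lambda$ and put $S_1=\mu^{j_1}$. Let $S_r$ be the point with parameter $1/r$ on a geodesic from $S_{r-1}$ to $\mu^{j_r}$, chosen as a function of $j_1,\dots,j_r$.

\begin{corollary}
For every $r\ge1$, the supremum of $\E\,\Psi(S_r)/\OPT$ over all $N$, dimensions, weights and finitely supported measures equals $\kappa_r$.
\end{corollary}

\begin{proof}
The upper bound is the argument of \cite[Prop.~3.2]{BFRT}. As in Lemma~\ref{lem:step}, we have $\Psi(S_r)\le\sum_i\lambda_i\|v_i-v_{j_r}/r\|^2$ with $\|v_i\|=\W(S_{r-1},\mu^i)$. The average over $j_r$ is at most $(1+r^{-2})\Psi(S_{r-1})$, and $\E\,\Psi(S_1)\le2\,\OPT$.

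For the lower bound, take the instance of Theorem~\ref{thm:lower} and let $N\to\infty$. With probability tending to $1$, the indices $j_1,\dots,j_r$ are distinct. Then $S_r=\nu_C$ for their comb $C$, and \eqref{eq:realize} gives $\Psi(S_r)\ge(1-r/N)(\kappa_r-1/N)$.
\end{proof}

\subsection{Balanced Merging}

Call a cluster \emph{balanced} if it is a leaf or if its children are balanced and of equal size. A balanced merge tree needs only $\log_2N$ parallel rounds, but its ratio is unbounded.

\begin{theorem}\label{thm:balanced}
Let $N=2^n$ and $\lambda\equiv1/N$. A uniformly random balanced merge tree satisfies
\[
\E\,\Phi(\pi_T)\le c\,(3/2)^n\,\OPT
\]
with an absolute constant $c$. Conversely, there is an instance, in a dimension depending on $N$, on which every balanced merge tree satisfies $\Psi(\nu_T)\ge((3/2)^n-1)\OPT$.
\end{theorem}

\begin{proof}
For the lower bound, let $\mathcal C$ consist of the balanced clusters and put $\psi(C)=(3/2)^k$ for $|C|=2^k$. Then \eqref{eq:admissible} holds with equality and $D(i,T)=(3/2)^n-1$. Apply Theorem~\ref{thm:realize} with a small $\varepsilon$.

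For the upper bound, condition on the set of the $K=2^{n-k}$ subclusters of $T$ of size $2^k$. Their arrangement in $T$ is then uniformly random. Let $w_k$ be the average of $\W^2(\nu_A,\nu_B)$ over pairs of distinct such clusters. By \eqref{eq:facts} and \eqref{eq:variance},
\[
w_0\le4\,\OPT,\qquad \E\,\Phi(\pi_T)=\frac14\sum_{k<n}\E\,w_k .
\]

Let $K\ge4$, and let $A_0,\dots,A_3$ be independent and uniform among the $K$ clusters. Draw $Y_0$ from $\nu_{A_0}$. Draw $Y_t$ given $Y_{t-1}$ from the coupling of $\nu_{A_{t-1}}$ and $\nu_{A_t}$ induced by $\pi_{\{A_{t-1},A_t\}}$, with $Y_t=Y_{t-1}$ if $A_t=A_{t-1}$. Then $Z_t=(A_t,Y_t)$ is a stationary reversible Markov chain.

Put $e_t=Y_t-Y_{t-1}$, $g(Z_0)=\E[e_1\mid Z_0]$ and $\gamma=\E|g(Z_0)|^2$. Reversibility gives $\E[e_1\mid Z_1]=-g(Z_1)$. By the Markov property,
\[
\E\langle e_1,e_2\rangle=\E\langle e_2,e_3\rangle=-\gamma,\qquad
\E\langle e_1,e_3\rangle=-\E\langle g(Z_1),g(Z_2)\rangle\le\gamma .
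\]
Therefore
\[
\E\Big|\frac{Y_2+Y_3}2-\frac{Y_0+Y_1}2\Big|^2=\E\Big|\frac{e_1}2+e_2+\frac{e_3}2\Big|^2\le\frac32\,\E|e_1|^2=\frac32\cdot\frac{K-1}{K}\,w_k .
\]
The four clusters are distinct with probability $(K-1)(K-2)(K-3)/K^3$. Given distinct clusters, the two midpoints have laws $\nu_{\{A_0,A_1\}}$ and $\nu_{\{A_2,A_3\}}$. It follows that
\[
\E\,w_{k+1}\le\frac32\cdot\frac{K^2}{(K-2)(K-3)}\,\E\,w_k .
\]
The product of $K^2/((K-2)(K-3))$ over $K=4,8,16,\dots$ converges, which proves the claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

For equal weights, the greedy algorithm in random order is an asymptotically optimal rule for pairwise merging, and its ratio tends to $\sinh(\pi)/\pi$. This optimality concerns the scheme \eqref{eq:merge}, which uses every measure once and interpolates according to the weights. It does not extend to other methods, such as those of \cite{vL23,WX}.

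The dimension and the support sizes in Theorem~\ref{thm:realize} grow very quickly with $N$. We do not know whether the random-order ratio is smaller in a fixed dimension $d\ge2$; for $d=1$ the algorithm is exact \cite{vL22}. The constant in Theorem~\ref{thm:weights} is large and has not been optimized. Its best value over all random orders is open.

\begin{thebibliography}{99}
\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{AB} J.~M. Altschuler and E.~Boix-Adser\`a. Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.} 4, 2022.
\bibitem{ABM} E.~Anderes, S.~Borgwardt and J.~Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. \emph{Math. Methods Oper. Res.} 84, 2016.
\bibitem{AGS} G.~Arzhantseva, E.~Guentner and J.~\v{S}pakula. Coarse non-amenability and coarse embeddings. \emph{Geom. Funct. Anal.} 22, 2012.
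\bibitem{BFRT} J.~Backhoff-Veraguas, J.~Fontbona, G.~Rios and F.~Tobar. Stochastic gradient descent for barycenters in Wasserstein space. arXiv:2201.04232, version of October 2023.
\bibitem{BCS} H.-J. Bandelt, Y.~Crama and F.~C.~R. Spieksma. Approximation algorithms for multi-dimensional assignment problems with decomposable costs. \emph{Discrete Appl. Math.} 49, 1994.
\bibitem{Bor} S.~Borgwardt. An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters. \emph{Operational Research} 22, 2022.
\bibitem{BBS} Y.~Boukhateb, V.-E. Brunel and A.~J. Stromme. Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909, 2026.
\bibitem{CMRS} S.~Chewi, T.~Maunu, P.~Rigollet and A.~J. Stromme. Gradient descent algorithms for Bures--Wasserstein barycenters. In \emph{Conference on Learning Theory}, 2020.
\bibitem{GS} W.~Gangbo and A.~\'Swi\c{e}ch. Optimal maps for the multidimensional Monge--Kantorovich problem. \emph{Comm. Pure Appl. Math.} 51, 1998.
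\bibitem{vL22} J.~von Lindheim. Approximative algorithms for multi-marginal optimal transport and free-support Wasserstein barycenters. arXiv:2202.00954, 2022.
\bibitem{vL23} J.~von Lindheim. Simple approximative algorithms for free-support Wasserstein barycenters. \emph{Comput. Optim. Appl.} 85, 2023.
\bibitem{Ost} M.~I. Ostrovskii. Low-distortion embeddings of graphs with large girth. \emph{J. Funct. Anal.} 262, 2012.
\bibitem{Sturm} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338, 2003.
\bibitem{WX} J.~Wang and W.~Xie. Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607, 2025.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Construction of the Instances}\label{app:realize}

We prove Theorem~\ref{thm:realize}. The idea is to offer each merge a new orthogonal direction that is slightly cheaper than every alternative. The optimum is kept small by a separate coupling that no merge uses.

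\paragraph{Step 1: Strict inequalities.}
Fix $\theta\in(0,1)$, replace $\psi$ by $\theta\psi+1-\theta$, and recompute $\ell$ and $D$. All inequalities \eqref{eq:admissible} become strict. Put $\beta=1/\theta>1$. The new quantities converge to the old ones as $\theta\to1$. It therefore suffices to prove the theorem for the new $\psi$, with the bound $\OPT\le\beta(1-1/N)$. We also fix a number $\rho\ge\max\{100,2\max\psi\}$.

\paragraph{Step 2: A graph and its flows.}
Let $H_0$ be the graph with vertex set $\mathcal C\cup\{*\}$ in which every cluster is joined to its children and $*$ is joined to all leaves. Edges are oriented \emph{upwards}, from child to parent and from leaf to $*$. Let $H$ be a finite connected covering graph of $H_0$ with girth larger than $N(\rho+6)+\rho$. It exists because the fundamental group of $H_0$ is free, hence residually finite. The \emph{type} of a vertex of $H$ is its image in $H_0$.

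Let $S$ consist of the vertices of $H$ whose type is a non-leaf cluster and of the edges at vertices of type $*$. Equip $\R^S$ with the norm
\[
\|x\|^2=\sum_{k\in S}\omega_kx_k^2,
\]
where $\omega_c=\psi(A)+\psi(B)$ for a vertex $c$ of type $\{A,B\}$, and $\omega_e=\beta$ for an edge $e$.

A \emph{flow} is an integer function $f$ on the oriented edges of $H$, and $\partial f$ denotes inflow minus outflow. For each vertex $c$ of type $C=\{A,B\}$, fix an order $a,b$ of its two children, of types $A,B$. Define $\xi(f)\in\R^S$ by
\[
\xi(f)_c=\frac{|B|\,f(a,c)-|A|\,f(b,c)}{|C|},\qquad \xi(f)_e=f(e).
\]
The map $\xi$ is additive and takes values in $\Gamma=\frac1{N!}\Z^S$.

Regard a simple path $P$ between vertices of cluster type as a unit flow. A \emph{peak} of $P$ is an inner vertex whose two neighbours on $P$ lie below it. Cut $P$ into pieces, namely the pairs of edges at its peaks and the remaining single edges. Different pieces use different coordinates, so $\|\xi(P)\|^2$ is the sum of the following costs:
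\begin{itemize}
\item $\ell(A,C)$ for a single edge between a child of type $A$ and a parent of type $C$;
\item $\psi(A)+\psi(B)$ for a peak of type $\{A,B\}$;
\item $2\beta$ for a peak of type $*$.
\end{itemize}
Every piece costs strictly more than the absolute difference of $\psi$ at its two ends. A peak costs at least the sum of $\psi$ at its two ends, and strictly more if it has type $*$. Apply the second bound to one peak and the first to all other pieces. For a path $P$ from type $A$ to type $B$ that has a peak, this gives
\begin{equation}\label{eq:peak}
\|\xi(P)\|^2\ge\psi(A)+\psi(B),
\end{equation}
with equality only if $P$ consists of two edges and a peak of type $\{A,B\}$.

Next, let $u,u'$ be vertices of cluster type, and let $f$ be a flow with $\partial f=1_{u'}-1_u$ and $\|\xi(f)\|^2\le\rho$. We claim that $f$ is a simple path from $u$ to $u'$, of length zero if $u=u'$.

Call a vertex $c\in S$ \emph{active} if $f$ is nonzero on one of its two lower edges. Suppose that $c\notin\{u,u'\}$ is active and has no active parent. Then $f$ vanishes on the upper edges of $c$, so $f(a,c)=-f(b,c)\ne0$ and $\xi(f)_c=f(a,c)$. Such a vertex contributes at least $2$ to $\|\xi(f)\|^2$. Hence at most $\rho/2+2$ active vertices have no active parent.

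Every active vertex is one of these or a descendant of one, so there are at most $N(\rho/2+2)$ active vertices. In addition, at most $\rho$ edges in $S$ carry flow. The support of $f$ thus has at most $N(\rho+4)+\rho$ edges and is a forest. A flow on a forest is determined by $\partial f$, and the claim follows.

\paragraph{Step 3: A periodic configuration.}
Fix a vertex $o$ of $H$. A \emph{state} is a pair $(u,x)$ such that $x=\xi(f)$ for a flow with $\partial f=1_u-1_o$. Its \emph{position} is $x$, and its type is that of $u$. The positions of the states over $u$ form a coset of the subgroup $L=\xi(\ker\partial)$ of $\Gamma$.

A state is moved along an edge of $H$ by adding the unit flow on that edge. Since $H$ covers $H_0$, every edge of $H_0$ gives a bijection between the states of its two types. In particular, a state of cluster type has children and leaves, which are again states. The children of a state $(c,x)$ of type $C=\{A,B\}$ have positions $x-\frac{|B|}{|C|}1_c$ and $x+\frac{|A|}{|C|}1_c$. By induction, $x$ is the mean of the positions of its leaves.

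By Step 2, two states of cluster type at squared distance at most $\rho$ are joined by a move along a simple path. A path without a peak first descends and then ascends, so the types of its ends have a common leaf. If such a path ends in a leaf, it only descends. Together with \eqref{eq:peak} and $\rho\ge2\max\psi$, this gives two properties.
\begin{itemize}
\item[(P1)] Let $\{A,B\}\in\mathcal C$. A state of type $A$ has squared distance $\psi(A)+\psi(B)$ from its sibling of type $B$. All other states of type $B$ are strictly farther away.
\item[(P2)] A state of type $C$ has squared distance $D(i,C)$ from its leaf of type $i$, if it has one. All other states of type $i$ have squared distance at least $\psi(C)+1$ from it.
\end{itemize}

\paragraph{Step 4: Passing to finite sets.}
Let $q=n!$ with $n$ large. Call two states over the same vertex equivalent if their positions agree modulo $q\Z^S$. For each type $C$, the set $\Omega_C$ of classes is finite. The bijections of Step 3 induce bijections between these sets. Define
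\[
F_q\colon\R^S\to\mathbb C^S\cong\R^{2|S|},\qquad
F_q(x)_k=\frac{q\sqrt{\omega_k}}{2\pi}\exp\Big(\frac{2\pi\mathrm i\,x_k}{q}\Big).
\]
This map is $1$-Lipschitz and $q\Z^S$-periodic, and it satisfies
\[
|F_q(x)-F_q(x')|\ge\frac2\pi\operatorname{dist}(x-x',q\Z^S).
\]
On a ball of fixed radius, $F_q$ differs by $O(1/q)$ from its tangent map at the centre, which is an affine isometric embedding. The error is uniform in the centre.

We check that wrapping creates no new close pairs. Suppose that two states $(u,x)$ and $(u',x')$ satisfy $|F_q(x)-F_q(x')|\le r$, with $r$ fixed. Then $x'-x\in z+q\Z^S$ for some $z\in\Gamma$ with $\|z\|\le\pi r/2$. The class of $x'-x-z$ in $\Gamma/L$ depends only on $(u,u',z)$, so it belongs to a finite set that is independent of $q$. It also lies in $q(\Gamma/L)$.

Since $\Gamma/L$ is a finitely generated abelian group, the subgroups $n!\,(\Gamma/L)$ decrease to $\{0\}$. For large $n$ the class is therefore zero. This means that $(u',x+z)$ is a state equivalent to $(u',x')$, at bounded distance from $(u,x)$.

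For $s\in\Omega_C$, let $y(s)$ be the mean of the images under $F_q$ of the positions of its leaves. If $s$ has position $x$, then $y(s)=F_q(x)+O(1/q)$. By the preceding paragraph, every distance $|y(s)-y(s')|$ below a fixed bound equals a distance between representatives of $s$ and $s'$, up to $O(1/q)$. Since $\Gamma$ is discrete, the strict inequality in (P1) holds with a positive margin. So, for large $n$, the sibling remains the unique nearest class with respect to $y$, and (P2) holds up to an error $\varepsilon$.

\paragraph{Step 5: The measures.}
Let $\mu^i$ be the law of $y(s)$ for $s$ uniform on $\Omega_i$. We claim that $\pi_C$ is the joint law of the images of the leaves of a uniform $s\in\Omega_C$.

This is clear for leaves. Let $C=\{A,B\}$ and assume the claim for $A$ and $B$. Every coupling of $\pi_A$ and $\pi_B$ lifts to a coupling $(s,s')$ of the uniform laws on $\Omega_A$ and $\Omega_B$, with cost $\E|y(s)-y(s')|^2$. For each $s$, the integrand is minimized only by the sibling of $s$. The sibling map is a bijection, so it defines the unique optimal coupling. This proves the claim and the uniqueness of $\pi_C$.

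Now (P2) bounds the distance between the supports of $\nu_C$ and $\mu^i$ from below, which gives \eqref{eq:realize}. We may assume $\varepsilon<2$, so the $\mu^i$ are distinct and $\OPT>0$. Finally, the $N$ neighbours of a uniform class of type $*$ give a coupling of the $\mu^i$ in which all pairwise squared distances are at most $2\beta$. Hence $\OPT\le\beta(1-1/N)$. \qed

\subsection{Reinsertion -- Lower Bound}\label{app:reinsert}

We prove Proposition~\ref{prop:reinsert}. Number the leaves in the order of the comb. If the joint law of the other coordinates is fixed, minimizing $\Phi$ amounts to minimizing $\E|x_l-z|^2$, where $z$ is their mean. For $l=N$, and for $N=2$, this is the last merge, whose solution is unique. So let $N\ge3$ and $l<N$.

Take a state of type $T$ and move the origin to its position. Let $x_s$ be the positions of its leaves and $m_s$ the mean of the first $s$ of them. Then $z=-x_l/(N-1)$. By the arguments of Steps 4 and 5, it suffices to show that every other state of type $l$, with position $y$, is strictly farther from $z$ than $x_l$. We have
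\begin{equation}\label{eq:gain}
\|y-z\|^2-\|x_l-z\|^2=\|y\|^2+\frac{2\langle y,x_l\rangle}{N-1}-\frac{N+1}{N-1}\|x_l\|^2 .
\end{equation}
We compute with the limiting values at $\theta=1$. The bound will involve only finitely many quantities, all continuous in $\theta$, so a strict inequality persists for $\theta$ close to $1$.

Let $e_2,\dots,e_N$ be the coordinate vectors of the inner vertices of the comb, with suitable signs. Then $\|e_t\|^2=\kappa_{t-1}$ and
\[
m_s=-\sum_{t>s}\frac{e_t}t,\qquad x_1=m_1,\qquad x_s=m_s+\Big(1-\frac1s\Big)e_s\quad(s\ge2).
\]
The sequence $\kappa_{s-1}/s$ is nonincreasing, and it decreases strictly from $s=2$ on. Thus
\[
\|x_l\|^2=\kappa_N-\frac{2\kappa_{l-1}}l<\kappa_N-\frac{2\kappa_{N-1}}N=\kappa_{N-1}\Big(1-\frac1N\Big)^2 .
\]
In particular $\|x_l\|<2$, so \eqref{eq:gain} is positive if $\|y\|^2>\rho$.

Otherwise, $y$ is reached from the root by a simple path. By the girth condition, this path does not return to the comb once it has left it. Hence $\langle y,x_l\rangle=\langle p,x_l\rangle$, where $p$ is the position of the last vertex of the comb on the path.

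If $p=x_l$, or $p=m_s$ with $s\ge l$, this inner product is nonnegative. In the remaining cases, $p$ is $x_s$ or $m_s$ and the inner product equals $\kappa_N-\kappa_{t-1}(1+1/t)$ with $t=\max\{s,l\}$. The sequence $\kappa_{t-1}(1+1/t)$ increases, since consecutive terms have quotient $(1+t^{-2})(1-(t+1)^{-2})>1$. So in all cases
\[
\langle y,x_l\rangle\ge\kappa_N-\kappa_{N-1}\Big(1+\frac1N\Big)=-\kappa_{N-1}\frac{N-1}{N^2}.
\]
By (P2), $\|y\|^2\ge\kappa_N$. Therefore \eqref{eq:gain} is strictly larger than
\[
\kappa_{N-1}\Big(1+\frac1{N^2}-\frac2{N^2}-\frac{N^2-1}{N^2}\Big)=0,
\]
as required. \qed

\subsection{Greedy Algorithm -- Arbitrary Order}

We prove Theorem~\ref{thm:worst}. Let $\sigma$ be the identity and $C_r$ the comb of $1,\dots,r$. Put $\Lambda_r=\lambda_{C_r}$, $\eta_r=\lambda_r/\Lambda_r$ and
\[
u_r^2=\frac{V_{C_r}}{\Lambda_r},\qquad
s_r=\sum_{i<r}\lambda_i\lambda_r\W^2(\mu^i,\mu^r),\qquad
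b_r^2=\frac{s_r}{\lambda_r\Lambda_{r-1}}\quad(r\ge2),
\]
with $u_1=s_1=0$. Apply the triangle inequality through $\mu^i$ for each $i<r$, and then Minkowski's inequality with weights $\lambda_i/\Lambda_{r-1}$. This gives $\W(\nu_{C_{r-1}},\mu^r)\le u_{r-1}+b_r$. By \eqref{eq:variance},
\begin{equation}\label{eq:recursion}
u_r^2\le(1-\eta_r)u_{r-1}^2+\eta_r(1-\eta_r)(u_{r-1}+b_r)^2
\le u_{r-1}^2+2u_{r-1}\frac{\sqrt{\lambda_rs_r}}{\Lambda_r^{3/2}}+\frac{s_r}{\Lambda_r^2}.
\end{equation}

Restricting an optimal plan to its first $r$ coordinates shows that $\sum_{t\le r}s_t\le\Lambda_r\OPT$. For $p>1$, summation by parts and comparison with an integral therefore give
\[
\sum_r\frac{s_r}{\Lambda_r^p}\le\OPT\sum_{r\ge1}\frac{\lambda_r}{\Lambda_r^p},\qquad
\sum_{r\ge2}\frac{\lambda_r}{\Lambda_r^p}\le\frac{\lambda_1^{1-p}}{p-1}.
\]
Put $K=\OPT/\lambda_1$. With $p=2$ we get $\sum_rs_r\Lambda_r^{-2}\le2K$. With $p=3/2$ and the Cauchy--Schwarz inequality we get $\sum_{r\ge2}\sqrt{\lambda_rs_r}\,\Lambda_r^{-3/2}\le\sqrt{6K}$.

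Let $u=\max_ru_r$. Summing \eqref{eq:recursion} yields $u^2\le2u\sqrt{6K}+2K$. Hence
\[
\Phi(\pi_T)=u_N^2\le(\sqrt6+\sqrt8)^2K\le28K,
\]
which is the assertion. \qed

\subsection{Randomized Greedy Algorithm -- Arbitrary Weights}

We prove Theorem~\ref{thm:weights}. First consider the phase in which the indices $k+1,\dots,N$ are added. For this part, rescale all weights such that $\lambda_k=1$; this multiplies $V$ and $G$ by the same factor.

Apply Lemma~\ref{lem:step} to the current cluster $A$ and the set $J$ of indices still to come in this phase. Write $\Lambda=\lambda_A\ge1$, and note that $\lambda_j\le1$ for $j\in J$. Let $Q_j$ be the right side of \eqref{eq:step}. Since $\eta_j\le1/2$, equation \eqref{eq:variance} gives
\begin{equation}\label{eq:Q}
G_j+\tfrac12\big(V_{\{A,j\}}-V_A\big)\le Q_j .
\end{equation}

Let $h$ be positive, convex and nonincreasing on $[1,\infty)$. The numbers $c_j=h(\Lambda+\lambda_j)/(\Lambda+\lambda_j)$ lie between $c_-=h(\Lambda+1)/(\Lambda+1)$ and $c_+=h(\Lambda)/\Lambda$. We have
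\begin{align*}
I(h)&:=\sum_{j\in J}\big(h(\Lambda+\lambda_j)Q_j-h(\Lambda)G\big)\\
&=G\sum_j\big(h(\Lambda+\lambda_j)-h(\Lambda)\big)-2\Big\langle\sum_jc_j\lambda_jv_j,g\Big\rangle+R\sum_jc_j\eta_j\lambda_j\|v_j\|^2 .
\end{align*}
By convexity, the first term is at most $RG(h(\Lambda+1)-h(\Lambda))$. For the second, centre the $c_j$ at $(c_++c_-)/2$ and use $\sum_j\lambda_j\|v_j\|\le\sqrt{RG}$. This bounds it by
\[
-(c_++c_-)\|g\|^2+(c_+-c_-)\sqrt{RG}\,\|g\|\le\tfrac14(c_+-c_-)RG .
\]
The third term is at most $RG\,h(\Lambda)/(\Lambda+1)^2$, because $t/(\Lambda+t)^2$ increases on $[0,1]$.

In units of $RG/(\Lambda(\Lambda+1))$, these bounds sum to at most $0+\frac14+1=\frac54$ for $h(t)=1$, and to at most $-1+\frac38+\frac12=-\frac18$ for $h(t)=1/t$. Since $I$ is linear in $h$, we get $I(h)\le0$ for $h(t)=1+10/t$.

For this $h$ we have $1\le h\le11$, and \eqref{eq:Q} shows that $h(\lambda_A)G+V_A/2$ is a supermartingale during the phase. Return to the original weights. By \eqref{eq:facts} and the choice of the first index, the initial value of $G$ has expectation at most $2\,\OPT$. So the cluster $A$ at the end of the phase satisfies
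\[
\E\,V_A\le44\,\OPT,\qquad \lambda_A\ge\lambda_k+\dots+\lambda_N>\tfrac12 .
\]

The remaining steps form a run of the greedy algorithm on the instance whose first measure is $\nu_A$, with weight $\lambda_A$, followed by the unused $\mu^j$. Let $\hat\nu$ be a barycenter of the original instance. For each leaf $i$ of $A$,
\[
\W^2(\nu_A,\hat\nu)\le2\W^2(\nu_A,\mu^i)+2\W^2(\mu^i,\hat\nu).
\]
Summing with weights $\lambda_i$ shows that $\hat\nu$ has cost at most $2V_A+2\,\OPT$ in the new instance. Theorem~\ref{thm:worst} and \eqref{eq:variance} now give
\[
\Phi(\pi_T)\le V_A+56\,(2V_A+2\,\OPT).
\]
Taking expectations proves the theorem with $c=5084$. \qed

\end{document}
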